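\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\VC}{\operatorname{VC}}
\newcommand{\LD}{\operatorname{Ldim}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\est}{\operatorname{Est}}
\newcommand{\F}{\mathcal F}
\newcommand{\K}{\mathcal K}
\newcommand{\eps}{\epsilon}
\newcommand{\algbox}[1]{\begin{center}\fbox{\parbox{.94\textwidth}{#1}}\end{center}}

\title{Between Label Privacy and Full Privacy:\\
A Linear-Growth Threshold for Learning and Sanitization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A version of differential privacy can be specified by a graph on the data domain, whose edges are the changes to a record that must be hidden. For the empty graph (label privacy), a class is learnable exactly when its VC dimension is finite. For the complete graph (full privacy), it is learnable exactly when its Littlestone dimension is finite. We study all graphs at once. Let $D(r)$ be the largest dual Littlestone dimension of the class on a ball of radius $r$. We show that a bound $D(r)=O(r^p)$ guarantees that a VC class is privately learnable if and only if $p<1$.

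For $p<1$, every VC class can be sanitized and properly learned from $\operatorname{polylog}(1/\delta)$ records, on any graph. For $p=1$, there is a class of VC dimension at most two that requires $\Omega(1/\delta)$ records, even for improper learning. Thus no algorithm does better, up to a constant, than publishing a random subsample, although every ball is learnable with full privacy.

Our main tool is a choosing mechanism for infinite sets of solutions, whose loss is nearly linear in the Littlestone dimension of the good solutions alone. We also obtain, for every VC class, a fully private sanitizer that is accurate on all $n$-record databases whose own dual Littlestone dimension is $o(\log n)$.
\end{abstract}

\section{Introduction}

What can be learned privately depends on what has to be hidden. Beimel, Nissim, and Stemmer~\cite{BNS} studied two extremes. When only labels are protected, they proved that every class of finite VC dimension is learnable. When whole records are protected, they showed that approximate privacy can be far cheaper than pure privacy, and asked how far its power extends. It is now known to extend exactly to the classes of finite Littlestone dimension~\cite{ALMM,BLM}. This paper looks for a principle that covers both extremes and the notions between them.

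\paragraph{Neighboring relations.}
Let $G$ be a graph on the domain $X$. An algorithm is private with respect to $G$ if its output distribution hardly changes when one record moves along an edge or changes its label. Graphs of this kind are the basis of Blowfish privacy~\cite{HMD}. The empty graph gives label privacy~\cite{CH}, and the complete graph gives the usual definition~\cite{DMNS,DKMMN}, which we call \emph{full} privacy. A disjoint union of cliques models records with public attributes~\cite{semi}. Joining nearby points of a metric space hides small displacements, in the spirit of~\cite{CABP}.

\paragraph{A local obstruction.}
Within a ball of radius $r$, any record can be turned into any other in $2r$ steps. A learner that is private for $G$ is therefore fully private on each ball, with weaker parameters. By the lower bound of Alon et al.~\cite{ALMM}, learnability with negligible $\delta$ requires the Littlestone dimension to be bounded on the balls of each fixed radius. Together with finite VC dimension, this condition is also sufficient at both extremes. It is natural to guess that it is always sufficient. We show that it is not, and determine how much has to be added to it.

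\subsection{Our Contributions}

The \emph{profile} of a point $x$ is the function $c\mapsto c(x)$ on the concept class $C$. Let $D(r)$ be the largest Littlestone dimension of the set of profiles in a ball of radius $r$. This is the \emph{dual} Littlestone dimension of $C$ on the ball, and it is bounded exactly when the primal dimension is~\cite{Bhaskar}. In this section the accuracy, the confidence, $\eps$, and the VC dimension are treated as constants.

\paragraph{A threshold at linear growth.}
Our main result consists of the following two theorems.

\begin{theorem}[see Theorems~\ref{thm:san} and~\ref{thm:learn}]\label{thm:introUp}
Let $C$ have finite VC dimension and let $G$ be any graph. Then $C$ has a sanitizer and a proper agnostic learner, both private for $G$, for every database size $n$ that exceeds a constant times $(D(n)+\log n)\log(n/\delta)$. In particular:
\begin{enumerate}
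\item If $D(r)=o(r/\log r)$, then $\delta$ can be a negligible function of $n$.
\item If $D(r)=O(r^p)$ with $0<p<1$, then $O(\log^{1/(1-p)}(1/\delta))$ records suffice.
\end{enumerate}
\end{theorem}

\begin{theorem}[see Theorem~\ref{thm:lower}]\label{thm:introLow}
For every $\gamma>0$ there are a graph $G$ and a class $C$ with $\VC(C)\le2$ and $D(r)\le 2+\gamma r$, such that every learner for $C$ that is private for $G$, proper or not, needs $\Omega_\gamma(1/\delta)$ records.
\end{theorem}

Any VC class can be learned from $O(1/\delta)$ records by publishing a constant number of them, chosen at random. So when $p$ reaches $1$, the worst-case sample complexity jumps from polylogarithmic in $1/\delta$ to this trivial bound.

Theorem~\ref{thm:introUp} includes the learnability statements for both extremes, where $D$ is constant. It assumes nothing about the geometry of $G$. For instance, $G$ may be an expander of huge degree, on which even the rough location of a single record cannot be released. In Theorem~\ref{thm:introLow} the primal dimension of a ball is also at most $2+\gamma r$. By the result of Moran and Yan~\cite{MY}, each ball is then learnable with full privacy from $O(r\log(r/\delta))$ records. The obstruction is therefore not found in the balls of any fixed radius.

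\paragraph{Tools.}
The choosing mechanism of~\cite{BNS} applies when few solutions have positive quality. We replace their number by their dimension.
\begin{itemize}
\item {\bf Counting infinite families.} To each family of Littlestone dimension $d$ we assign a finitely supported measure of mass $2^{\widetilde O(d)}$. Like counting measure, it can only increase when the family grows, apart from a small relative error.
\item {\bf Nested choosing mechanism.} With these measures we privately optimize any low-sensitivity quality function whose good solutions have bounded Littlestone dimension. The output agrees with a good solution on every small set of coordinates. The set of all solutions may have infinite dimension.
\end{itemize}

\paragraph{An implication for full privacy.}
Local dimension is useful under the usual definition too. For every VC class we give a fully private sanitizer that is accurate on every database whose profiles have Littlestone dimension $o(\log n)$ (Theorem~\ref{thm:instance}). This dimension never exceeds $\log n$. Hence the impossibility results of~\cite{BNSV,ALMM} can only involve databases on which it is within a constant factor of its maximum.

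\subsection{Open Questions}

Our results settle all polynomial growth rates but leave a logarithmic gap. For negligible $\delta$, growth $o(r/\log r)$ suffices and growth $O(r/\log\log r)$ does not (Theorem~\ref{thm:lower}). Where between them is the boundary? We also do not know whether Theorem~\ref{thm:introUp} holds with the primal dimension in place of the dual one. Finally, we determine which growth rates \emph{guarantee} learnability, and we do not characterize the individual pairs $(C,G)$ that are learnable. Our algorithms are not computationally efficient.

\subsection{Other Related Work}

Ghazi et al.~\cite{GGKM} proved that Littlestone classes can be sanitized and properly learned with full privacy. Moran and Yan~\cite{MY} gave a learner with sample complexity nearly linear in the dimension. The ranks, witness sets, and top-down selection in Section~\ref{sec:count} are adapted from their work, which uses the good sets of Malliaris and Shelah~\cite{MS}. Their ranks and witnesses are fixed in advance for one class of finite dimension. We have no such class, and the new step is to compare the selections made for two different families. Selection from a small set of good solutions was also studied in~\cite{CHS}. Our sanitizer follows Blum et al.~\cite{BLR} in searching over short databases.

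The lower bound builds on the recent work of Stemmer and Tsfadia~\cite{ST}, who showed that full privacy can be expensive at VC dimension two. The set system, the concepts, and the decoder in Section~\ref{sec:lower} are theirs. We add the records that carry segments of a chain, the graph on these records, the growth bound, and the simultaneous resampling of many ranks. The interleaved chains that arise resemble the cumulative privacy of Cohen et al.~\cite{CLNSS}. A different relaxation, in which some whole records are public, is treated in~\cite{ABM}.

\section{Preliminaries}

\paragraph{Notation.}
The domain $X$ is countable, so no questions of measurability arise. We write $C\subseteq\{0,1\}^X$ for a nonempty concept class and $v\ge1$ for an upper bound on $\VC(C)$. Logarithms are to base $2$, databases have $n\ge2$ entries, and $\alpha,\beta,\eps,\delta\in(0,1]$. The total mass of a measure $u$ is $\|u\|$.

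\subsection{Differential Privacy}

Let $G$ be an undirected graph on $X$. Distances and balls refer to its path metric. Two databases in $X^n$ are \emph{neighbors} if they differ in one entry and the two values of that entry are adjacent. For labeled databases, distinct pairs $(x,y)$ and $(x',y')$ are adjacent when $x$ and $x'$ are equal or adjacent.

\begin{definition}[\cite{DMNS,DKMMN,HMD}]
An algorithm $A$ is \emph{$(\eps,\delta)$-private for $G$} if $\Pr[A(S)\in E]\le e^\eps\Pr[A(S')\in E]+\delta$ for all neighbors $S,S'$ and all events $E$.
\end{definition}

If $A$ is $(1,\delta)$-private and $S'$ is reached from $S$ in at most $j$ such steps, then induction gives
\begin{equation}\label{eq:group}
\Pr[A(S)\in E]\le e^j\Pr[A(S')\in E]+\delta(e^j-1).
\end{equation}

\subsection{Learning and Sanitization}

An \emph{$(\alpha,\beta)$-learner} for $C$ receives $n$ independent examples from an unknown distribution on $X$, labeled by an unknown $c\in C$. With probability at least $1-\beta$ it outputs a hypothesis of error at most $\alpha$. It is \emph{proper} if its output is in $C$. It is \emph{agnostic} if, for every distribution on $X\times\{0,1\}$, it comes within $\alpha$ of the best error in $C$ with this probability. Privacy is required on all inputs~\cite{KLNRS}.

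Let $Q_c(S)$ be the fraction of the entries of $S$ that satisfy $c$. Two databases are \emph{$\alpha$-close} if their values of $Q_c$ differ by at most $\alpha$ for every $c\in C$. An \emph{$(\alpha,\beta)$-sanitizer}~\cite{BLR} maps each $S\in X^n$ to a database that is $\alpha$-close to $S$ with probability at least $1-\beta$.

\begin{theorem}[\cite{LLS}]\label{thm:vc}
For any distribution on $X$, a sample of size $O((v+\log(1/\beta))/\alpha^2)$ estimates the probabilities of all $c\in C$ to within $\alpha$, with probability at least $1-\beta$. In particular, every database is $\alpha$-close to a tuple of $O(v/\alpha^2)$ of its own entries.
\end{theorem}

\subsection{The Littlestone Dimension}

Let $\F\subseteq\{0,1\}^Z$ for a set $Z$. Consider a complete binary tree whose internal nodes are labeled by elements of $Z$. A function $f$ follows the path that leaves each node $z$ in direction $f(z)$. The family $\F$ \emph{shatters} the tree if each root-to-leaf path is followed by a member of $\F$. The largest depth of a shattered tree is $\LD(\F)$, and $\LD(\emptyset)=-1$. Clearly $\LD(\F)\le\log|\F|$ for nonempty $\F$. We use three more standard facts.
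\begin{enumerate}
\item[(L1)] If, in a tree of depth $t$, the members of $\F$ following each path have dimension at least $s\ge0$, then $\LD(\F)\ge s+t$. So when a nonempty family of finite dimension is split by one coordinate, some side has smaller dimension.
\item[(L2)] The dimension of a product of families on disjoint sets of coordinates is at most the sum of their dimensions.
\item[(L3)] A union of $n$ families of dimension at most $d$ has dimension at most $3(d+\log n)$.
\end{enumerate}
The dimension equals the optimal online mistake bound~\cite{Lit}. Running one online learner per factor gives (L2), and weighted majority~\cite{LW} gives (L3).

\begin{definition}
For $Y\subseteq X$, let $\LD^*(Y)$ be the dimension of the family of profiles $\{c\mapsto c(x):x\in Y\}\subseteq\{0,1\}^C$. The \emph{growth function} $D(r)$ of $(C,G)$ is the supremum of $\LD^*(Y)$ over all balls $Y$ of radius $r$.
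\end{definition}

\section{Choosing from Infinite Sets}\label{sec:tool}

\subsection{Nested Promise Problems}

\begin{definition}
A \emph{nested promise problem} of length $T$ and dimension $d$ assigns to each database $S$ a chain $\F_0(S)\subseteq\dots\subseteq\F_T(S)\subseteq\{0,1\}^Z$ with $\LD(\F_T(S))\le d$, such that
\[
\F_t(S)\subseteq\F_{t+1}(S')\qquad\text{for all neighbors $S,S'$ and all $t<T$.}
\]
The \emph{promise} holds on $S$ if $\F_0(S)\ne\emptyset$.
\end{definition}

\begin{example}
If $q$ is a quality function of sensitivity one, we can take $\F_t(S)=\{f:q(S,f)\ge q_0-t\}$. The promise then says that some solution has quality at least $q_0$.
\end{example}

For $h\in\{0,1\}^Z$ and $A\subseteq Z$, let $\F[h,A]$ be the set of members of $\F$ that agree with $h$ on $A$. We call $h$ \emph{$k$-realizable} in $\F$ if $\F[h,A]\ne\emptyset$ whenever $|A|\le k$. Our goal is to output, when the promise holds, a function that is $k$-realizable in $\F_T(S)$. Privacy must hold whether or not the promise does.

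For small finite families, one would sample from the sum of their counting measures, with the $t$-th measure discounted by $e^{-\eps t/2}$. This is a truncated exponential mechanism~\cite{MT}. Its analysis uses only that counting measure is monotone in the family and has bounded mass. We now construct a substitute with nearly the same properties. To see the idea, consider a family of many point functions. The zero function is $k$-realizable in it, so we can give zero a large weight and discard the point functions. This violates monotonicity, but only by a small fraction of the new weight.

\subsection{Counting Infinite Families}\label{sec:count}

\begin{lemma}\label{lem:count}
Let $d,k\ge1$ be integers and let $0<\eta\le1$. Put $\kappa=d+k$ and $\Lambda=2\kappa^2/\eta$. To every $\F\subseteq\{0,1\}^Z$ with $\LD(\F)\le d$ one can assign a finitely supported measure $u_\F$ on $\{0,1\}^Z$ so that:
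\begin{enumerate}
\item Every function in the support of $u_\F$ is $k$-realizable in $\F$.
\item $\|u_\F\|\le2\Lambda^d$, and $\|u_\F\|\ge1$ if $\F\ne\emptyset$.
\item If $\F\subseteq\F'$ and $\LD(\F')\le d$, then $u_\F(E)\le u_{\F'}(E)+\eta\|u_{\F'}\|$ for every set $E$.
\end{enumerate}
\end{lemma}

We first define the measure. For $0\le s\le d$ let
\[
\F^{(s)}=\big\{h\in\{0,1\}^Z:\ \LD(\F[h,A])\ge s\text{ whenever }|A|\le\kappa-s\big\}.
\]
A function is \emph{ranked} if it lies in some $\F^{(s)}$, and its \emph{rank} is the largest such $s$. For each $h$ of rank $\rho$, fix a witness set $A_h$ with
\begin{equation}\label{eq:witness}
|A_h|\le\kappa-\rho-1\qquad\text{and}\qquad\LD(\F[h,A_h])\le\rho.
\end{equation}
For $\rho<d$ it exists because $h\notin\F^{(\rho+1)}$, and for $\rho=d$ we take $A_h=\emptyset$. We say that $h$ \emph{covers} a ranked function $g$ if $g$ has smaller rank and agrees with $h$ on $A_h$.

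Go through the ranks $s=d,d-1,\dots,0$. At rank $s$, \emph{keep} every function of that rank that is not covered by a function already kept, and let $\K_s$ be the set of these functions. Thus every ranked function is kept or is covered by a kept function. The measure $u_\F$ gives weight $\Lambda^s$ to each member of $\K_s$ and weight zero to all other functions.

\begin{claim}\label{cl:dim}
Let $s\le\rho\le d$. If $|A|\le\kappa-\rho-1$ and $\LD(\F[h,A])\le\rho$, then $\LD(\F^{(s)}[h,A])\le\rho-s$. In particular, $\LD(\F^{(s)})\le d-s$.
\end{claim}

\begin{proof}
Suppose that $\F^{(s)}[h,A]$ shatters a tree of depth $\rho-s+1$. Fix a path, let $P$ be the set of its coordinates, and let $g\in\F^{(s)}[h,A]$ follow it. The members of $\F[h,A]$ that follow this path form the family $\F[g,A\cup P]$. As $|A\cup P|\le\kappa-s$, this family has dimension at least $s$. By (L1), $\LD(\F[h,A])\ge\rho+1$, a contradiction. For the last statement take $A=\emptyset$ and $\rho=d$.
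\end{proof}

Call a family \emph{spread} if every finite subfamily $\mathcal G$ with $|\mathcal G|\ge2$ has a coordinate at which each of the two values is taken by at least $|\mathcal G|/\kappa$ members. Subfamilies of spread families are spread.

\begin{claim}\label{cl:size}
A spread family of dimension at most $t\ge0$ has at most $\kappa^t$ members.
\end{claim}

\begin{proof}
This is clear for $t=0$. Let $t\ge1$, and split a finite subfamily $\mathcal G$ with $|\mathcal G|\ge2$ at a coordinate as in the definition. By (L1), one side has dimension at most $t-1$. By induction, $|\mathcal G|/\kappa\le\kappa^{t-1}$.
\end{proof}

\begin{claim}\label{cl:spread}
Each $\K_s$ is spread.
\end{claim}

\begin{proof}
Otherwise there are a finite $\mathcal G\subseteq\K_s$ with $|\mathcal G|\ge2$ and a function $b$ such that, at every coordinate, fewer than $|\mathcal G|/\kappa$ members disagree with $b$. Some member differs from $b$, so $|\mathcal G|/\kappa>1$. By a union bound,
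\begin{equation}\label{eq:two}
|\mathcal G[b,A]|\ge|\mathcal G|/\kappa>1\qquad\text{whenever }|A|\le\kappa-1.
\end{equation}

Let $|A|\le\kappa-s-1$. By~\eqref{eq:two}, there are $g,g'\in\mathcal G[b,A]$ that differ at some coordinate $z$. Both $\F[g,A\cup\{z\}]$ and $\F[g',A\cup\{z\}]$ have dimension at least $s$, so $\LD(\F[b,A])\ge s+1$. It follows that $s<d$ and that $b$ has rank greater than $s$.

Let $h=b$ if $b$ is kept, and otherwise let $h$ be a kept function that covers $b$. In both cases $h$ has rank greater than $s$ and agrees with $b$ on $A_h$. By~\eqref{eq:two}, some $g\in\mathcal G$ agrees with $b$ on $A_h$. Then $h$ covers $g$, although $g$ was kept.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Item~1 holds because $\kappa-s\ge k$. By the three claims, $|\K_s|\le\kappa^{d-s}$. So the support is finite and $\|u_\F\|\le\sum_s\kappa^{d-s}\Lambda^s\le2\Lambda^d$. Since $\F\subseteq\F^{(0)}$, some function is kept when $\F\neq\emptyset$. This proves Item~2.

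For Item~3, note that a function ranked for $\F$ is ranked for $\F'$, with a rank at least as large. So $u_\F(g)\le u_{\F'}(g)$ whenever $g$ is kept for both families. Call $g$ \emph{lost} if it is kept for $\F$ but not for $\F'$. It remains to bound the total weight of the lost functions. From here on, ranks, witnesses, and covering refer to $\F'$.

Every lost function is covered by some $h$ that is kept for $\F'$. Fix such an $h$, of rank $\rho$, and fix $t\ge1$. Consider the lost functions of rank $\rho-t$ that $h$ covers. By~\eqref{eq:witness} and Claim~\ref{cl:dim}, applied to $\F'$, they form a family of dimension at most $t$. By Claim~\ref{cl:spread}, applied to $\F$, this family is a union of $d+1\le\kappa$ spread families. By Claim~\ref{cl:size} it has at most $\kappa^{t+1}$ members. Each of them has weight at most $\Lambda^{\rho-t}=\Lambda^{-t}u_{\F'}(h)$ under $u_\F$. The lost weight is therefore at most
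\[
\sum_h u_{\F'}(h)\sum_{t\ge1}\kappa^{t+1}\Lambda^{-t}\le\frac{2\kappa^2}{\Lambda}\|u_{\F'}\|=\eta\|u_{\F'}\|.\qedhere
\]
\end{proof}

\subsection{The Nested Choosing Mechanism}

\algbox{{\bf Nested Choosing Mechanism}\\
{\bf Input:} a database $S$, a nested promise problem of length $T$ and dimension $d\ge1$, and parameters $k,\beta,\eps,\delta$.
\begin{enumerate}
\item Let $\F\mapsto u_\F$ be the assignment of Lemma~\ref{lem:count} for $\eta=\delta/12$, fixed independently of $S$.
\item Let $\mu_S$ be the measure $\sum_{t=0}^Te^{-\eps t/2}u_{\F_t(S)}$, together with mass $\beta$ on a symbol $\bot$.
\item Output a sample from $\mu_S/\|\mu_S\|$.
\end{enumerate}}

\begin{theorem}\label{thm:choose}
Suppose that
\begin{equation}\label{eq:T}
T\ge\frac2\eps\left((d+1)\ln\frac{24(d+k)^2}{\delta}+\ln\frac1\beta\right).
\end{equation}
Then the mechanism is $(\eps,\delta)$-private. If the promise holds on $S$, then with probability at least $1-\beta$ its output is $k$-realizable in $\F_T(S)$.
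\end{theorem}

\begin{proof}
We begin with privacy. Let $S,S'$ be neighbors and let $E$ be an event. Condition~\eqref{eq:T} says that $e^{\eps T/2}\ge\Lambda^{d+1}/\beta$. Hence the term $t=T$ of $\mu_S$ has mass at most $2\beta/\Lambda\le\eta\|\mu_{S'}\|$. To each term with $t<T$ we apply Item~3 of Lemma~\ref{lem:count}, using $\F_t(S)\subseteq\F_{t+1}(S')$. Summing gives
\[
\mu_S(E)\le e^{\eps/2}\big(\mu_{S'}(E)+2\eta\|\mu_{S'}\|\big).
\]
Exchanging $S$ and $S'$ and taking $E$ to be the whole range gives $\|\mu_{S'}\|\le e^{\eps/2}(1+2\eta)\|\mu_S\|$. So the probabilities $\pi$ and $\pi'$ of $E$ on the two inputs satisfy
\[
\pi\le e^\eps(1+2\eta)(\pi'+2\eta)\le e^\eps\pi'+4e\eta(1+\eta)\le e^\eps\pi'+\delta.
\]
For utility, the promise gives $\|\mu_S\|\ge1$, so $\bot$ has probability at most $\beta$. Every other output is $k$-realizable in some $\F_t(S)\subseteq\F_T(S)$.
\end{proof}

\section{Sanitization and Learning}\label{sec:upper}

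\subsection{A Sanitizer for Sublinear Growth}

The solutions will be short databases that are close to the input. We allow only entries that lie near an input record, which keeps the dimension small. Moving a record along an edge changes both kinds of closeness by one unit, so we obtain a nested problem.

Let $m=O(v/\alpha^2)$ be the tuple size given by Theorem~\ref{thm:vc} for accuracy $\alpha/4$. Identify $z\in X^m$ with the function $(c,j)\mapsto c(z_j)$ on $C\times[m]$. Let $N_t(S)$ be the union of the balls of radius $t$ around the entries of $S$, and define
\[
\F_t(S)=\Big\{z\in N_t(S)^m:\ |Q_c(z)-Q_c(S)|\le\frac\alpha4+\frac tn\ \text{ for all }c\in C\Big\}.
\]

\algbox{{\bf Algorithm $SanLocal$}\\
{\bf Input:} a database $S\in X^n$ and parameters $\alpha,\beta,\eps,\delta$.
\begin{enumerate}
\item Run the Nested Choosing Mechanism on the families $\F_t(S)$, with $T=\lfloor\alpha n/4\rfloor$, $k=m$, and $d=3m(D(n)+\lceil\log n\rceil)$. Let $h$ be its output.
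\item If $h\ne\bot$, let $\est(c)=\frac1m\sum_{j=1}^mh(c,j)$ for every $c\in C$.
\item Output the first $\hat S$, in a fixed enumeration of $X^n$, with $|Q_c(\hat S)-\est(c)|\le\alpha/2$ for all $c$. If there is none, or if $h=\bot$, output a fixed database.
\end{enumerate}}

\begin{theorem}\label{thm:san}
There is a universal constant $\Gamma$ such that, for every $C$ and $G$, algorithm $SanLocal$ is an $(\alpha,\beta)$-sanitizer that is $(\eps,\delta)$-private for $G$, provided that
\begin{equation}\label{eq:n}
n\ge\Gamma\cdot\frac{v\,(D(n)+\log n)}{\alpha^3\eps}\,\log\frac{n}{\beta\delta}.
\end{equation}
\end{theorem}

\begin{proof}
We check the conditions of Theorem~\ref{thm:choose}. For neighbors $S,S'$ we have $N_t(S)\subseteq N_{t+1}(S')$ and $|Q_c(S)-Q_c(S')|\le1/n$. Hence $\F_t(S)\subseteq\F_{t+1}(S')$. Since $T\le n$, fact (L3) gives $\LD^*(N_T(S))\le3(D(n)+\log n)$, and then (L2) gives $\LD(\F_T(S))\le d$. For large enough $\Gamma$, condition~\eqref{eq:n} implies $d+m\le n$ and $T\ge\alpha n/8$, and with these it implies~\eqref{eq:T}. So Step~1 is private. The other steps do not look at $S$.

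By the choice of $m$, the promise holds on every $S$. So with probability at least $1-\beta$, the function $h$ is $m$-realizable in $\F_T(S)$. Assume this, and fix $c\in C$. Some $z\in\F_T(S)$ agrees with $h$ on $\{c\}\times[m]$. Thus $\est(c)=Q_c(z)$ is within $\alpha/4+T/n\le\alpha/2$ of $Q_c(S)$. It follows that $S$ itself passes the test in Step~3, and that every database passing it is $\alpha$-close to $S$.
\end{proof}

\subsection{A Proper Learner}

We now use the reduction from learning to sanitization in~\cite[Section~5]{BNS}.

\begin{theorem}\label{thm:learn}
If~\eqref{eq:n} holds with a larger universal constant, then $C$ has a proper agnostic $(\alpha,\beta)$-learner on $n$ examples that is $(\eps,\delta)$-private for $G$.
\end{theorem}

\begin{proof}
Let $C'$ consist of the predicates $(x,y)\mapsto c(x)\oplus y$ for $c\in C$. A set shattered by $C'$ has at most $v$ points with each label, so $\VC(C')\le2v$. A ball of radius $r$ in the labeled domain lies in $Y\times\{0,1\}$ for a ball $Y\subseteq X$ of radius $r$. By (L3), the growth function of $C'$ is at most $3(D(r)+1)$.

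Run $SanLocal$ for $C'$ with accuracy $\alpha/4$ and confidence parameter $\beta/2$. Output a concept of least error on the sanitized database. This is private. With probability at least $1-\beta/2$, the empirical error of the output is within $\alpha/2$ of the best in $C$. By Theorem~\ref{thm:vc}, with probability at least $1-\beta/2$, all empirical errors are within $\alpha/4$ of the true errors.
\end{proof}

For fixed $v,\alpha,\beta,\eps$, condition~\eqref{eq:n} allows $\log(n/\delta)=\Omega(n/(D(n)+\log n))$. Both items of Theorem~\ref{thm:introUp} follow.

\subsection{Full Privacy and Databases of Low Dimension}

In this subsection $G$ is the complete graph, and $C$ may have infinite Littlestone dimension. We write $\LD^*(S)$ for the dual dimension of the set of entries of $S$.

\begin{theorem}\label{thm:instance}
There is a universal constant $\Gamma$ with the following property. For every $C$ and all $n,\alpha,\beta,\eps,\delta$, there is an $(\eps,\delta)$-private algorithm on $X^n$ that outputs an $\alpha$-close database with probability at least $1-\beta$ on every input $S$ satisfying
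\[
n\ge\Gamma\cdot\Big(\frac{16}\alpha\Big)^{\LD^*(S)}\cdot\frac{v^2\log^2n}{\alpha^3\eps}\,\log\frac{vn}{\alpha\beta\delta}.
\]
\end{theorem}

\begin{proof}
We replace nearby records by majority votes of many records. Let $\tau=\alpha/16$ and $S=(x_1,\dots,x_n)$. The integers $m$ and $T$ are chosen below. For $0\le t\le T$, let $H_t(S)$ consist of the functions $h\in\{0,1\}^C$ for which some $R\subseteq[n]$ satisfies
\[
|R|\ge2T-t\qquad\text{and}\qquad|\{i\in R:c(x_i)\ne h(c)\}|\le\tau(|R|+t)\ \text{ for all }c\in C.
\]
Deleting the changed index from $R$ shows that $H_t(S)\subseteq H_{t+1}(S')$ for neighbors. Let $\F_t(S)$ consist of the tuples in $H_t(S)^m$ whose average is within $\alpha/4+t/n$ of $Q_c(S)$ at every $c$. These families form a nested problem.

We first bound its dimension. If $R$ witnesses $h\in H_T(S)$, then $|R|\ge T$. So at each $c$, at most a $2\tau\le1/8$ fraction of $R$ disagrees with $h$. By Theorem~\ref{thm:vc}, $h$ is the majority vote of $O(v)$ entries of $S$. Thus $|H_T(S)|\le n^{O(v)}$, and we may take $d=O(mv\log n)$. Let $T$ be the least integer satisfying~\eqref{eq:T} with $k=m$, and run $SanLocal$ with these families and these values of $d$ and $T$. It is private on all inputs.

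With $m=O(v\log n/\alpha^2)$, the hypothesis on $S$ gives $\tau^{\LD^*(S)+1}n\ge2T$. In particular $T/n\le\alpha/4$. Utility then follows as in Theorem~\ref{thm:san}, once we verify the promise.

Start from any set of at least $\tau n$ indices. As long as some $c$ splits the current set into two parts that each hold more than a $\tau$ fraction of it, pass to a part of smaller dual dimension, using (L1). After at most $\LD^*(S)$ steps we stop at a set $R$ with $|R|\ge2T$, whose majority vote $h_R$ lies in $H_0(S)$. Remove $R$ and repeat until fewer than $\tau n$ indices remain.

Draw one of the removed sets with probability proportional to its size. For every $c$, the mean of $h_R(c)$ is within $2\tau$ of $Q_c(S)$. The values $h_R(c)$ depend only on the restriction of $c$ to $S$, and by Sauer's lemma there are at most $(n+1)^v$ such restrictions. By Hoeffding's inequality and a union bound, some $m=O(v\log n/\alpha^2)$ draws have an average within $2\tau$ of the mean for all $c$. These draws form a member of $\F_0(S)$.
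\end{proof}

\section{A Lower Bound at Linear Growth}\label{sec:lower}

\subsection{Towards the Construction}

In~\cite{ST}, the examples come from a hidden chain of sets, and any learner can be used to find an element of the top set. That element enters the chain at one particular position. If the set at that position is redrawn, the element is unlikely to enter there again. So the learner exposes the few records that depend on that position.

Our graph must contain an edge for each such redrawing, and its balls must still grow slowly. We let each record carry a whole segment of the chain, while the concepts look only at the lowest set in the segment. An edge changes every second set of the segment. So every position can be redrawn in one step, but a change needs $r$ steps to travel down $r$ positions. Once $r$ reaches the length of the segment, the dimension of the ball is bounded only by the number of positions above its lowest set. We therefore make the segments double in length as we go down the chain.

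\subsection{The Class and the Graph}

We need the following set system. The \emph{join} of some members of an intersection-closed family is the smallest member that contains all of them.

\begin{lemma}[{\cite[Section~2 and Lemma~2.1]{ST}}]\label{lem:faces}
For every $M\ge2$ there are a finite set $U$, consisting of all words of a fixed length over some alphabet, and a family of subsets of $U$, called \emph{faces}, with the following properties.
\begin{enumerate}
\item The faces include $\emptyset$ and $U$ and are closed under intersection. Each nonempty face consists of all words that have prescribed letters in certain positions.
\item All maximal chains from $\emptyset$ to a face $B$ have the same number of strict inclusions, denoted $\rank(B)$, and $\rank(U)=M+1$.
\item If $A\subseteq B$ are faces whose ranks differ by two, then exactly $(M+1)^4$ faces lie strictly between them, and any two of these intersect in $A$.
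\item Among any three faces, some two have the same join as all three.
\end{enumerate}
\end{lemma}

Fix integers $K\ge2$ and $\ell\ge1$, and let $M=2^K-1$. A face other than $\emptyset$ and $U$ is \emph{proper}. Partition the ranks $1,\dots,M$ into the blocks
\[
R_i=\{a_i,\dots,a_i+2^{i-1}-1\},\qquad a_i=M+2-2^i,\qquad i=1,\dots,K.
\]
A \emph{segment of type $i$} is a chain of faces $\sigma=(\sigma_j)_{j\in R_i}$ with $\rank(\sigma_j)=j$. Its \emph{base} is its lowest face $\sigma_{a_i}$. Let $N$ be an integer that bounds both the number of faces and the number of segments. Take a finite field $\mathbb F$ of characteristic two that is large enough to contain a set of $100N$ \emph{keys} and pairwise disjoint sets $J_\sigma$ of size $(100N)^2$, one for each segment.

\paragraph{Concepts.}
A \emph{target} $\theta$ consists of an affine function $g_0:\mathbb F\to\mathbb F$ and, for each proper face $E$, a key $s_E$ and an affine function $g_E$. For a nonempty face $B$ define
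\[
w_B=\big((s_E,g_E)\big)_{E\not\supseteq B},\qquad
f_B=g_0+\sum_{E\supseteq B}\lambda_Eg_E,\qquad\text{where }\ \lambda_E=\sum_{A:\,A\cap E=\emptyset}s_A .
\]
Here $E$ and $A$ range over proper faces. A \emph{record} is a tuple $(\sigma,w,a,b)$, where $\sigma$ is a segment with base $B$, the list $w$ has the format of $w_B$, $a\in J_\sigma$, and $b\in\mathbb F$. We also call $B$ the base of the record. The concept $c_\theta$ accepts the record if $w=w_B$ and $b=f_B(a)$. Let $C_K$ be the class of these concepts.

\paragraph{The graph.}
Join two distinct records if their segments have the same type and agree at all even ranks or at all odd ranks. Call this graph $G_K$. Let $G_{K,\ell}$ be obtained by replacing each edge with a path of length $\ell$. All concepts reject the vertices added in this way.

\subsection{Bounding the Growth}

\begin{claim}\label{cl:closure}
Suppose that two concepts both accept a set of at least two records, and let $V$ be the join of the bases of these records. Then the two concepts agree on every record whose base is contained in $V$.
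\end{claim}

\begin{proof}
Mark the quantities of the second concept with primes. A face that does not contain $V$ fails to contain one of the given bases. Hence $w_V=w'_V$.

Let $B\subseteq V$ be a nonempty face. The list $w_B$ is part of $w_V$, so $w_B=w'_B$. The difference $f_B-f_V$ is the sum of $\lambda_Eg_E$ over the faces $E$ that contain $B$ but not $V$. Each such $g_E$ appears in $w_V$. So does each key in $\lambda_E$, because a face disjoint from $E$ cannot contain $B$. Therefore $f_B-f'_B=f_V-f'_V$ for every such $B$.

Two distinct records accepted by the same concept have distinct arguments $a$. The affine function $f_V-f'_V$ thus has two roots, and is zero.
\end{proof}

By Item~4 of Lemma~\ref{lem:faces}, among any three records there is one whose base lies in the join of the other two bases. All concepts that accept those two agree on it. Hence $\VC(C_K)\le2$.

\begin{lemma}\label{lem:growth}
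On every ball of radius $r$ in $G_{K,\ell}$, the primal and dual Littlestone dimensions of $C_K$ are at most $2+\min\{4r/\ell,\,2^K\}$. This remains true if the all-zero concept is added.
\end{lemma}

\begin{proof}
Call a sequence $x_1,\dots,x_j$ a \emph{staircase} if one concept accepts all of its members and, for each $2\le t\le j$, some concept accepts $x_1,\dots,x_{t-1}$ and rejects $x_t$. The members of a staircase are distinct records.

A shattered tree of depth $j\ge1$ yields a staircase of length $j$. In the primal case, take the points on the all-ones path. In the dual case, let $c_1,\dots,c_j$ be the concepts on the all-ones path. Take $x_1$ accepted by all of them. For $t\ge2$, take $x_t$ accepted by $c_1,\dots,c_{j+1-t}$ and rejected by $c_{j+2-t}$.

Now consider a staircase in the ball. Its members are within distance $r'=\lfloor2r/\ell\rfloor$ of $x_1$ in $G_K$. So they have the same type $i$, and their bases have rank $a_i$. Let $V_t$ be the join of the first $t$ bases. By Claim~\ref{cl:closure}, $V_2\subsetneq V_3\subsetneq\dots\subsetneq V_j$. Hence
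\[
j\le2+\rank(V_j)-a_i\le2+2^K.
\]
It remains to show that $\rank(V_j)-a_i\le2r'$.

If $r'\ge2^{i-1}$, then $\rank(V_j)-a_i\le M+1-a_i=2^i-1<2r'$. So assume that $r'<2^{i-1}$, which means that $a_i+r'\in R_i$. Let $\sigma,\sigma'$ be the segments of adjacent records, and let $t,t+1\in R_i$. The segments agree at one of these two ranks, and in either case $\sigma'_t\subseteq\sigma_{t+1}$. Applying this along a path from $x_1$, we see that every base in the staircase is contained in the face of rank $a_i+r'$ in the segment of $x_1$. So $\rank(V_j)\le a_i+r'$.
\end{proof}

\subsection{From a Hypothesis to a Word}

Identify $\mathbb F$ with the bit strings of a fixed length. Given a target $\theta$ and a segment $\sigma$ with base $B$, an \emph{example at $\sigma$} is drawn as follows. Choose $a\in J_\sigma$ uniformly, and let $b$ be $f_B(a)$ with its last bit set to one. Output the record $(\sigma,w_B,a,b)$, labeled by the last bit of $f_B(a)$. This is the label that $c_\theta$ gives it.

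Let $P$ be a maximal chain $\emptyset=P_0\subsetneq P_1\subsetneq\dots\subsetneq P_{M+1}=U$. The distribution $\mathcal D_{P,\theta}$ chooses a type $i\in[K]$ uniformly and draws an example at the segment $(P_j)_{j\in R_i}$. In a \emph{random target}, all keys and all affine functions are independent and uniform.

The next lemma is the decoding argument of~\cite[Section~4]{ST}. We give the proof because our hypotheses also see the segment, which changes the parameters.

\begin{lemma}\label{lem:decode}
There is a map that takes a hypothesis $h$ and a target $\theta$ to a word $W(h,\theta)\in U$, with the following property. Fix a maximal chain $P$ and a $(\frac1{10},\frac1{10})$-learner for $C_K$. If $\theta$ is random and $h$ is learned from $\mathcal D_{P,\theta}$, then $W(h,\theta)\in P_M$ with probability at least $4/5$.
\end{lemma}

\begin{proof}
For a proper face $A$ and a segment $\sigma$, try every value of the key $s_A$, leaving the rest of $\theta$ unchanged. Let the \emph{guess} for $(A,\sigma)$ be the value under which $h$ is most accurate on examples at $\sigma$, with ties broken by a fixed order. The face $A$ \emph{survives} if none of its guesses equals the true $s_A$. In each position of $W(h,\theta)$, put a letter prescribed there by a survivor, or a default letter if there is none.

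Let $I=P_M$. Suppose that $I$ survives and that every survivor meets $I$. In a position where $I$ prescribes a letter, no survivor prescribes a different one. So $W(h,\theta)\in I$. We bound the probabilities that these two conditions fail.

\emph{The face $I$ survives.} Every base $B$ in the sample is contained in $I$. So $s_I$ does not appear in $w_B$. It does not appear in $f_B$ either, since every $E\supseteq B$ meets $I$. The guesses for $I$ are therefore independent of $s_I$. There are at most $N$ of them, so $I$ survives with probability at least $0.99$.

\emph{Faces disjoint from $I$ do not survive.} Condition on all keys, on all $g_E$ for proper $E\ne I$, and on $g_0+\lambda_Ig_I$. Condition also on the types and arguments in the sample and on the learner's coins. This fixes $w_B$ and $f_B$ for all nonempty faces $B\subseteq I$. So it fixes $h$ and its error, while $g_I$ remains uniform.

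With probability at least $0.9$ the error is at most $1/10$. In that case, fix a segment $\sigma$ of $P$ at which $h$ has accuracy at least $0.9$, and let $B$ be its base. Let $A$ be a proper face disjoint from $I$, and add $\Delta\ne0$ to $s_A$. The new list at $B$ does not involve $g_I$. The new function at $B$ is
\[
f_B+\Delta\sum_{E\supseteq B,\ E\cap A=\emptyset}g_E .
\]
The sum includes $g_I$, so this is a uniformly random affine function. Its values at distinct arguments are uniform and pairwise independent. Hence the events that $h$ is correct at the various $a\in J_\sigma$ are pairwise independent, and each has probability $1/2$. By Chebyshev's inequality, the accuracy reaches $0.9$ with probability less than $2/(100N)^2$. There are at most $100N^2$ choices of $A$ and of a wrong key. So, except with probability $0.02$, the guess for $(A,\sigma)$ is correct for every $A$ disjoint from $I$.

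The total failure probability is at most $0.01+0.1+0.02<1/5$.
\end{proof}

\subsection{The Privacy Argument}

\begin{lemma}\label{lem:trace}
Let $K\ge ne^\ell$. If a $(\frac1{10},\frac1{10})$-learner for $C_K$ uses $n$ examples and is $(1,\delta)$-private for $G_{K,\ell}$, then $\delta\ge e^{-\ell}/(6n)$.
\end{lemma}

\begin{proof}
Choose a uniform maximal chain $P$ and an independent random target $\theta$, and draw a sample $S$ from $\mathcal D_{P,\theta}$. Let $W$ be the word decoded from the learner's output. For each fixed $\theta$, the map from $S$ to $W$ is $(1,\delta)$-private.

Fix a type $i$ and a parity, and let $R\subseteq R_i$ be the set of ranks with that parity. Let
\[
E_R=\bigcup_{j\in R}(P_j\setminus P_{j-1}).
\]
The $2K$ sets of this form cover $P_M$. No two ranks in $R$ are consecutive. So, given the faces of $P$ outside $R$, the faces $P_j$ for $j\in R$ are independent. Each is uniform among the $(M+1)^4$ faces between $P_{j-1}$ and $P_{j+1}$.

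Let $P'$ be obtained from $P$ by redrawing these faces independently. Let $S'$ be obtained from $S$ by replacing each example of type $i$ with a fresh example at the segment of type $i$ in $P'$. Let $W'$ be the word obtained from $S'$. Given the faces outside $R$, the word $W'$ is independent of $(P_j)_{j\in R}$. By Item~3 of Lemma~\ref{lem:faces}, the possible values of $P_j\setminus P_{j-1}$ are pairwise disjoint. Therefore, even given the types in the sample,
\[
\Pr[W'\in E_R]\le|R|/(M+1)^4 .
\]

Let $n_i$ be the number of examples of type $i$. Each replaced record is equal or adjacent in $G_K$ to its replacement. So $S'$ is reached from $S$ in at most $\ell n_i$ steps. Apply~\eqref{eq:group} for fixed $P,\theta,S,S'$, and then average. This gives
\[
\Pr[W\in E_R]\le\nu\cdot\frac{|R|}{(M+1)^4}+\delta(\nu-1),\qquad
\nu=\mathbb E\big[e^{\ell n_i}\big]=\Big(1+\frac{e^\ell-1}K\Big)^n\le e^{ne^\ell/K}.
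\]
As $ne^\ell\le K$, we have $\nu\le e$ and $\nu-1\le2ne^\ell/K$. Summing over the $2K$ choices of $R$ and using Lemma~\ref{lem:decode},
\[
\frac45\le\Pr[W\in P_M]\le\frac{eM}{(M+1)^4}+4\delta ne^\ell\le\frac1{20}+4\delta ne^\ell .
\]
Hence $\delta\ge3e^{-\ell}/(16n)\ge e^{-\ell}/(6n)$.
\end{proof}

\begin{theorem}\label{thm:lower}
In each of the following cases there is a pair $(C,G)$ with $\VC(C)\le2$ and the stated growth, for which the stated bound holds for every $n$ and every $(\frac1{10},\frac1{10})$-learner on $n$ examples that is $(1,\delta)$-private for $G$.
\begin{enumerate}
\item For any $\gamma>0$: growth $D(r)\le2+\gamma r$, and $\delta\ge e^{-\lceil4/\gamma\rceil}/(6n)$.
\item Growth $D(r)=O(r/\log\log r)$, and $\delta\ge1/(50n^2)$.
\end{enumerate}
The primal Littlestone dimension on balls obeys the same growth bounds.
\end{theorem}

\begin{proof}
Let $G$ be the disjoint union of the graphs $G_{K,\ell_K}$ over $K\ge2$. Let $C$ be the union of the classes $C_K$, with each concept extended by zero. A shattered set is accepted by a single concept, so it lies in one of the graphs, and $\VC(C)\le2$. Each ball also lies in one of the graphs, so Lemma~\ref{lem:growth} applies to it. A private learner for $C$ is a private learner for every $C_K$.

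For Item~1, take $\ell_K=\lceil4/\gamma\rceil$ for all $K$, and apply Lemma~\ref{lem:trace} with $K$ large.

For Item~2, take $\ell_K=\lceil\frac12\ln K\rceil$. For every $K$, either $2^K\le\sqrt r$ or $\ell_K=\Omega(\log\log r)$. So Lemma~\ref{lem:growth} gives the growth bound. Given $n$, let $K=9n^2$. Then $e^{\ell_K}\le3en$, so $K\ge ne^{\ell_K}$, and Lemma~\ref{lem:trace} gives $\delta\ge1/(18en^2)\ge1/(50n^2)$.
\end{proof}

\end{document}
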